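\documentclass[12pt]{amsart}
\usepackage{amssymb,amsthm,amsmath,enumerate}
\usepackage[a4paper,margin=2cm]{geometry}

\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\Sym}{\mathfrak{S}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}

\title[Algebraic degree and subordination]{Algebraic Degree and Subordination in Free Probability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The subordination formula of Lehner and Szpojankowski leads to polynomial equations for the Cauchy transform of $X+f(X)Yf^*(X)$. We determine how small such equations can be. Let $X,Y$ be free, bounded and selfadjoint with algebraic Cauchy transforms, that of $X$ having degree $k\geq2$, and let $Y$ be nonscalar. For every polynomial $f$ of degree $d\geq1$ and all but finitely many real $s$, the Cauchy transform of $X+sf(X)Yf^*(X)$ has degree between constant multiples of $k^{2d}$ and $dk^{2d}$. For two semicircle or two arcsine laws we find this degree exactly. In the semicircular case it involves the number of vanishing sums of roots of unity, and under an explicit condition on $f$, satisfied by $x^d$, the Galois group is the full symmetric group, again for all but finitely many $s$. An example shows that exceptional values $s\neq0$ occur.
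\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

In free probability the distribution of a selfadjoint polynomial $T$ in free random variables is usually described through its Cauchy transform
\[
 G_T(z)=\varphi\bigl((z-T)^{-1}\bigr).
\]
We call $T$ \emph{algebraic} if $G_T$ is an algebraic function. In this case
\[
 D(T)=[\C(z,G_T):\C(z)]
\]
is the least degree in $G_T$ of a polynomial equation $P(z,G_T)=0$.

Selfadjoint polynomials in free algebraic variables are algebraic. For free convolutions this underlies the method of Rao and Edelman \cite{RE}. It was proved for polynomials in semicircular variables by Shlyakhtenko and Skoufranis \cite{SS}, and in general by Anderson \cite{And}. To find the equation one can use subordination, which goes back to Voiculescu \cite{Voi} and Biane \cite{Bia} and applies to all polynomials after linearization \cite{BMS,LS2}. The resulting systems have matrices as unknowns and are difficult to eliminate.

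Lehner and Szpojankowski \cite{LS} found a class for which a single scalar unknown is enough. They proved that for free $X$ and $Y$
\[
 \E\bigl[(z-X-f(X)Yf^*(X))^{-1}\mid X\bigr]=\bigl(z-X-\delta(z)f(X)f^*(X)\bigr)^{-1},
\]
and explained how to eliminate $\delta$ when $f$ is a polynomial and $X,Y$ are algebraic. For $X+XYX$ their computation yields an equation of degree $11$, both for semicircle and for arcsine laws. In the semicircular case they also obtain an equation of degree $110$ for the density and a differential equation of order $11$.

Elimination produces many spurious factors, so one may hope that a better procedure would give small equations, or closed formulas, for the whole class. We show that this is impossible. We allow a scale factor in front of $Y$ and study
\[
 T_s=X+sf(X)Yf^*(X),\qquad s\in\mathbb{R}.
\]
For all but finitely many $s$ we obtain
\begin{enumerate}[(i)]
\item an exponential lower bound for $D(T_s)$ with the optimal base, for all algebraic $X$ with infinite spectrum and all nonscalar algebraic $Y$;
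\item the exact value of $D(T_s)$ for the two pairs of laws treated in \cite{LS};
\item the Galois group in the semicircular case, under a condition on $f$.
\end{enumerate}

Throughout, $X$ and $Y$ are free, bounded and selfadjoint, and $f\in\C[x]$ has degree $d\geq1$. We put $h=ff^*$, where $f^*$ has the conjugate coefficients, and denote by $r\leq2d$ the number of distinct complex zeros of $h$.

\begin{theorem}\label{thm:general}
Let $X,Y$ be algebraic, with $k=D(X)\geq2$ and $Y$ not a scalar. There are constants $C_1,C_2>0$, depending only on the two laws, such that for every $f$
\[
 C_1\,k^{2d}\leq D(T_s)\leq C_2\,r\,k^{2d}.
\]
The upper bound holds for all real $s$, and the lower bound for all but finitely many.
\end{theorem}

The assumption $k\geq2$ means that the spectrum of $X$ is infinite. It is needed, since otherwise $f(X)$ can vanish.

Call a set of $m$th roots of unity \emph{balanced} if its sum is zero, and let $V_m$ be the number of balanced sets, the empty set included. Thus $V_1=1$, $V_p=2$ for prime $p$, and $V_9=8$. Semicircle and arcsine laws are always those on $[-2,2]$.

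\begin{theorem}\label{thm:exact}
For every $f$ and all but finitely many real $s$ we have $D(T_s)=N$, where $N$ is as follows.
\begin{enumerate}[(i)]
\item If $X$ and $Y$ have the semicircle law, then
\begin{equation}\label{eq:N}
 N=(r+8)\,4^{d-1}-2+\frac{4\,(2^{2d-1}-V_{2d-1})}{2d-1}.
\end{equation}
\item If $X$ and $Y$ have the arcsine law and $f$ vanishes at exactly $r_0$ of the two points $\pm2$, then
\[
 N=(r+12-2r_0)\,4^{d-1}-2.
\]
\end{enumerate}
For the remaining $s$ we have $D(T_s)\leq N$.
\end{theorem}

For $f(x)=x^d$ the first values are
\[
\begin{array}{l|rrrrr}
 d&1&2&3&4&5\\ \hline
 \text{semicircle}&11&42&166&646&2526\\
 \text{arcsine}&11&50&206&830&3326
\end{array}
\]
The first column agrees with the two equations in \cite{LS}.

\begin{theorem}\label{thm:galois}
Let $X$ and $Y$ have the semicircle law, and assume that
\begin{enumerate}
\item[\textup{(E)}] $f(2)\neq0$, and the rational function $(2-x)/h(x)$ has $r$ distinct critical values in $\C\setminus\{0\}$, none of which is its value at $-2$.
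\end{enumerate}
Then for all but finitely many real $s$ the Galois group of $G_{T_s}$ over $\C(z)$ is the symmetric group $\Sym_N$, with $N$ given by \eqref{eq:N}.
\end{theorem}

Condition (E) holds for $x^d$. For an arbitrary $f$ it holds for all but finitely many of the dilates $f(bx)$, $b>0$. The theorem also limits the other descriptions of the distribution considered in \cite{LS}.

\begin{corollary}\label{cor:main}
Let $X,Y,f$ be as in Theorem~\ref{thm:galois}, and let $s$ lie outside its exceptional set.
\begin{enumerate}[(i)]
\item $G_{T_s}$ cannot be obtained from rational functions by successively adjoining radicals and roots of equations of degree less than $N$.
\item On every interval where the density of $T_s$ is positive and analytic, it is an algebraic function of degree exactly $N(N-1)$.
\item Every nontrivial linear differential equation for $G_{T_s}$ with rational coefficients and rational right hand side has order at least $N-1$. Every nontrivial linear recurrence with polynomial coefficients for the moments has a coefficient of degree at least $N-1$.
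\end{enumerate}
\end{corollary}

Exceptional scales cannot be avoided: for $f(x)=x+i$ formula \eqref{eq:N} gives $12$, but the degree is at most $6$ when $s^2=1/2$. We do not determine the exceptional set. In particular, we do not decide for a given $f$ whether it contains $s=1$.

The closest exact degree computation we know is due to Watanabe \cite{Wat}. He treats periodic Jacobi matrices on trees and free convolutions of finitely supported measures, for generic coefficients, and leaves full symmetric monodromy for the Jacobi matrices as a conjecture. In our setting the two laws are fixed, $f$ is arbitrary in Theorems~\ref{thm:general} and~\ref{thm:exact}, and only one scalar parameter is generic. Exponential degrees caused by choices among the roots of a denominator are known for lattice excursions \cite{BM} and for diagonals of bivariate rational functions \cite{BDS}. Such a choice is also the source of our factor $k^{2d}$. The additional task is to show that it survives both the fixed point equation for $\delta$ and the final integration. Identifying a Galois group with a monodromy group and searching for a transposition is the classical strategy of Harris \cite{Har}.

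Section~\ref{sec:prelim} collects the facts on subordination and algebraic functions which we need.

Section~\ref{sec:surface} describes all branches of the integrals in the subordination formula and proves Theorem~\ref{thm:general}.

Sections~\ref{sec:exact} and~\ref{sec:galois} prove Theorems~\ref{thm:exact} and~\ref{thm:galois}, together with Corollary~\ref{cor:main}.

Section~\ref{sec:examples} discusses condition (E) and the exceptional example.

\section{Preliminaries}\label{sec:prelim}

We work in a von Neumann algebra with a faithful normal tracial state $\varphi$. The law of $X$ is denoted by $\mu$, and we write $n=2d$ and $m=n-1$. A statement holds for \emph{generic} $z$ if it holds for all but finitely many $z\in\C$.

\subsection{Subordination}
Put $q(x)=z-x-\delta h(x)$ and
\[
 g(z,\delta)=\int\frac{d\mu(x)}{q(x)},\qquad
 H(z,\delta)=\int\frac{h(x)}{q(x)}\,d\mu(x),\qquad A=\delta H.
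\]
Let $a=h(X)(z-X)^{-1}$. By \cite[Theorem~4.1]{LS} and its proof, for large $z$ the series of Boolean cumulants
\[
 \delta=\sum_{j\geq0}s^{j+1}\beta_{2j+1}(Y,a,Y,\dots,a,Y)
\]
satisfies
\begin{equation}\label{eq:LS}
 \E[(z-T_s)^{-1}\mid X]=q(X)^{-1},\qquad
 \widetilde\eta_{sY}(\widetilde\eta_a(\delta))=\delta,
\end{equation}
where $\widetilde\eta_T(1/y)=y-1/G_T(y)$. Since $1/\widetilde\eta_a(\delta)=\delta+1/H$, the second equation says that $G_{sY}(\delta+1/H)=H$. In terms of the $R$-transform we therefore have
\begin{equation}\label{eq:fixed}
 \delta=sR_Y\bigl(sH(z,\delta)\bigr),\qquad G:=G_{T_s}(z)=g(z,\delta).
\end{equation}
We call this the \emph{principal solution}. Along it $\delta$, $G$ and $A$ belong to $\C[s][[1/z]]$. By the implicit function theorem they are holomorphic for bounded complex $s$ and large $z$. If $Y$ is symmetric, then $R_Y$ is odd and they depend only on $t=s^2$.

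The next lemma shows that the integration in \eqref{eq:fixed} does not lose $A$. The averaging step is familiar from the theory of integration in finite terms.

\begin{lemma}\label{lem:recover}
Suppose that, along the principal solution, $G$ and $A$ are algebraic over $\C(z,s)$. Then $A\in\C(z,s,G)$. If $Y$ is symmetric, then $A\in\C(z,t,G)$.
\end{lemma}

\begin{proof}
Let $Z=f(X)Yf^*(X)$ and $Q=(z-T_s)^{-1}$. By \eqref{eq:LS},
\[
 A=\varphi((z-X)Q)-1=s\varphi(ZQ),
 \qquad\text{hence}\qquad
 \partial_zA=-s\varphi(QZQ)=-s\,\partial_sG.
\]
The field $K=\C(z,s,G)$ is algebraic over $\C(z,s)$, so it is stable under both derivations and contains $\partial_zA$. All conjugates of $A$ over $K$ thus have the same derivative in $z$, and so does their mean $A_1\in K$. The kernel of $\partial_z$ on $\C(s)((1/z))$ is $\C(s)$. Therefore $A-A_1\in\C(s)$ and $A\in K$. For symmetric $Y$ use $s\partial_s=2t\partial_t$ and argue in $\C(t)((1/z))$.
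\end{proof}

\subsection{Fibres and specialization}
Let $F$ be a function field in one variable over $\C(z)$. For generic $z$ it defines a compact Riemann surface, possibly disconnected. A given element $\xi\in F$ which is transcendental over $\C(z)$ becomes, for generic $z$, a meromorphic function which is nonconstant on every component. Its degree, that is, its number of poles, is
\[
 \deg\xi=[F:\C(z,\xi)].
\]
When the surface is presented as a covering of the $\delta$-sphere, the number of poles over $\delta_0$ is the sum of the fractional pole orders of all Puiseux branches at $\delta_0$.

We also use the Bertini--Noether theorem \cite[Proposition~9.4.3]{FJ}: an absolutely irreducible polynomial whose coefficients depend algebraically on one parameter stays absolutely irreducible for all but finitely many values of the parameter.

\begin{lemma}\label{lem:special}
Let $G\in\C[t][[1/z]]$ be algebraic over $\C(z,t)$, with degree $N$ and Galois group $\Gamma\subseteq\Sym_N$. Then $G|_{t=t_0}$ has degree at most $N$ over $\C(z)$ for every $t_0$. For generic $t_0$ it has degree $N$, and its Galois group is a normal subgroup $\Gamma_0$ of $\Gamma$ which does not depend on $t_0$.
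\end{lemma}

\begin{proof}
Let $P\in\C[t,z,y]$ be the irreducible polynomial with $P(t,z,G)=0$. It is not divisible by $t-t_0$, which gives the first claim. Over $\overline{\C(t)}$ its irreducible factors are distinct and conjugate to each other. Exactly one of them vanishes at $G$. This factor is fixed by conjugation, because $G$ has coefficients in $\C(t)$. Thus $P$ is absolutely irreducible in $(z,y)$, and the Bertini--Noether theorem gives the second claim.

Let $\Gamma_0$ be the Galois group over $\overline{\C(t)}(z)$, which is normal in $\Gamma$. It is determined by the factorization of Kronecker's resolvent $\prod_{\sigma\in\Sym_N}(y-\sum_iy_{\sigma(i)}G_i)$, where the $G_i$ are the roots of $P$ and the $y_i$ are indeterminates. The last claim follows by applying the same theorem to the irreducible factors of the resolvent.
\end{proof}

\section{Branches of the subordination integrals}\label{sec:surface}

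In this section $X$ and $Y$ are as in Theorem~\ref{thm:general}. We first treat $z$ and $\delta$ as independent variables.

\subsection{A covering of the $(z,\delta)$-plane}
Let $\cC$ be the compact Riemann surface of $G_X$. It carries a function $x$ of degree $k$ and a function $u$ which continues $G_X(x)$. Fix a finite set $B\subset\C$ outside which $u$ takes $k$ distinct finite values over each $x$.

Let $U$ be the set of $(z,\delta)$ such that $\delta h(z)\neq0$ and the roots $\lambda_1,\dots,\lambda_n$ of $q$ are simple and lie outside $B$. These roots are the solutions of
\[
 \Phi(x)=\delta,\qquad\text{where}\quad\Phi(x)=\Phi_z(x)=\frac{z-x}{h(x)}.
\]
Let $\Sigma\to U$ be the covering of degree $k^n$ whose points are the choices of one point $p_i\in\cC$ over each root $\lambda_i$. Partial fractions give
\begin{equation}\label{eq:partial}
 g=-\sum_{i}\frac{u(p_i)}{q'(\lambda_i)},\qquad
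 A=-1+\sum_{i}\theta(p_i),\qquad \theta=-u\,\frac{\Phi(x)}{\Phi'(x)},
\end{equation}
where $u(p_i)=G_X(\lambda_i)$. We use \eqref{eq:partial} to define $g$ and $A$ on all of $\Sigma$.

\begin{lemma}\label{lem:connected}
The surface $\Sigma$ is connected, and its function field is $F=\C(z,\delta,A)$.
\end{lemma}

\begin{proof}
Fix a small $\delta\neq0$ and put $\psi(x)=x+\delta h(x)$, so that the $\lambda_i$ are the preimages of $z$ under $\psi$. The map $\psi$ is injective on $B$. Its critical points satisfy $h'(c)=-1/\delta$, so they and their values $c-h(c)/h'(c)$ are large. Hence $\psi(B)$ consists of regular values.

Consider a loop which starts at $\lambda_i$, follows a general path to a small circle around some $b\in B$, goes round it, and returns along the same path. Let $z$ run through the image of this loop under $\psi$. The other preimages of $\psi(b)$ are not in $B$, so all other roots describe contractible loops in $\C\setminus B$. Thus only $p_i$ is changed. Such loops generate the monodromy group $M$ of $x\colon\cC\to\PP^1$. Consequently the monodromy group of $\Sigma\to U$ contains $M^n$, acting coordinatewise, and is transitive.

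Suppose that the germs of $A$ on the sheets $(p_i)$ and $(p_i')$ coincide. Apply $\sigma\in M$ in the $i$th coordinate and subtract. This gives
\[
 \theta(\sigma p_i)-\theta(\sigma p_i')=\theta(p_i)-\theta(p_i').
\]
The mean of the left side over $M$ is zero by transitivity. Hence $u(p_i)=u(p_i')$ and $p_i=p_i'$. So $A$ has $k^n$ distinct conjugates over $\C(z,\delta)$.
\end{proof}

\subsection{Poles}
For generic $z$ we denote by $\Sigma_z$ the compact Riemann surface defined by $F$. By \emph{critical points} and \emph{critical values} of $\Phi$ we mean only those with value in $\C\setminus\{0\}$.

\begin{lemma}\label{lem:critical}
If $h(z)\neq0$, then the critical points of $\Phi_z$, with multiplicities, are the preimages of $z$ under the rational map $\nu(x)=x-h(x)/h'(x)$, which has degree $r$. For generic $z$ they are simple, and their values together with the numbers $\Phi_z(b)$, where $b\in B$ and $h(b)\neq0$, have pairwise distinct nonzero squares.
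\end{lemma}

\begin{proof}
We have $\Phi'=-(h+(z-x)h')/h^2=h'(\nu-z)/h^2$. In lowest terms $h/h'$ has a denominator of degree $r-1$, and $\nu(x)\sim mx/n$ at infinity. The zeros of $h$ are fixed by $\nu$. This proves the first statement and generic simplicity.

Each listed value is an algebraic function $\gamma(z)=\Phi_z(c(z))$, where $c$ is a critical point or a constant $b$. In both cases $\gamma'=1/h(c)$, so $c=z-\gamma/\gamma'$. Thus the germ $\gamma^2$ determines $c$. The germs $c$ are distinct, since the critical points are not constant. Hence the germs $\gamma^2$ are distinct, and their values can coincide or vanish only for finitely many $z$.
\end{proof}

\begin{lemma}\label{lem:poles}
For generic $z$ the function $A$ on $\Sigma_z$ has exactly $\binom k2k^{n-2}$ poles over each critical value, all simple. Its other poles lie over $\{0,\infty\}\cup\Phi(B)$. Moreover,
\[
 \deg A\leq k^{n-1}\bigl(\deg u+k(r+1)\bigr).
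\]
\end{lemma}

\begin{proof}
Let $\gamma=\Phi(c)$ be a critical value and write $\delta=\gamma+\rho^2$. By Lemma~\ref{lem:critical} two roots have the form $c\pm\kappa\rho+O(\rho^2)$ with $\kappa\neq0$, the others remain simple, and none tends to $B$. If we choose the local branches $u_\alpha$ and $u_\beta$ over the two colliding roots, then
\begin{equation}\label{eq:collision}
 A=-\frac{\gamma\kappa}{2\rho}\bigl(u_\alpha(c)-u_\beta(c)\bigr)+O(1).
\end{equation}
There is a pole exactly when $\alpha\neq\beta$. In that case the sheets $(\alpha,\beta)$ and $(\beta,\alpha)$ meet in one point with local parameter $\rho$. The remaining roots allow $k^{n-2}$ choices. The location of the other poles is clear from \eqref{eq:partial}.

The function $\Phi'/\Phi$ has degree $r+1$, so $\deg\theta\leq\deg u+k(r+1)$ on $\cC$. Each of the $nk$ branches of $\theta$, as a function of $\delta=\Phi(x)$, occurs in $k^{n-1}$ branches of $A$. Adding the pole orders gives $\deg A\leq k^{n-1}\deg\theta$.
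\end{proof}

\subsection{Proof of Theorem~\ref{thm:general}}
Along the principal solution
\[
 \delta=s\varphi(Y)+s^2\operatorname{Var}(Y)\varphi(h(X))z^{-1}+O(z^{-2}),
 \qquad H=\varphi(h(X))z^{-1}+O(z^{-2}).
\]
Here $\operatorname{Var}(Y)>0$ and $\varphi(h(X))>0$. So $\delta$ and $A$ depend on $s$, and each is transcendental over $\C(z)$. Substitution therefore embeds $F$ into $\C(s)((1/z))$, sending $g$ to $G$. Put
\[
 L=F(s),\qquad K=\C(z,s,G)\subseteq L,\qquad w=sH,\qquad R=\delta/s.
\]
By \eqref{eq:fixed}, $\C(w,R)$ is the function field of the Riemann surface of the nonconstant algebraic function $R_Y$. Let $\ell$ and $\ell'$ be the degrees of $wR$ and $R$ on this surface. They depend only on the law of $Y$.

Since $wR=A$ and $L=F(w,R)$, we have $[L:F]\leq\ell$. Thus $L$ has transcendence degree two and is finite over $\C(z,s)$. Lemma~\ref{lem:recover} gives $A\in K$. Since $L=K(w,R)$, it follows that
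\begin{equation}\label{eq:index}
 [L:K]\leq\ell.
\end{equation}

For generic $z$ let $\Sigma_z'\to\Sigma_z$ be the Riemann surface defined by $L$, and fix a critical value $\gamma$. By Lemma~\ref{lem:poles} there are at least $\binom k2k^{n-2}\geq k^n/4$ points of $\Sigma_z'$ with $\delta=\gamma$ and $A=\infty$. Each maps to one of the at most $\ell$ poles of $wR$. Hence $s=\delta/R$ takes at most $\ell$ values in $\PP^1$ on these points, and $\deg s\geq k^n/(4\ell)$. By \eqref{eq:index},
\[
 [K:\C(z,s)]=\frac{\deg s}{[L:K]}\geq\frac{k^n}{4\ell^2}.
\]
On the other hand, on $\Sigma_z'$ we have $\deg R=(\ell'/\ell)\deg A$, and so
\[
 [K:\C(z,s)]\leq\deg s\leq\deg\delta+\deg R
 \leq\ell k^n+\ell'k^{n-1}\bigl(\deg u+k(r+1)\bigr).
\]
Lemma~\ref{lem:special}, with parameter $s$, completes the proof.\qed

\section{Semicircle and arcsine laws}\label{sec:exact}

From now on $X$ and $Y$ both have the semicircle law or both have the arcsine law. Then $k=2$, and we take $B=\{\pm2\}$. After rescaling $s$ we may assume that $h$ is monic.

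In the semicircular case $u^2-xu+1=0$ and $R_Y(w)=w$. In the arcsine case $u^2(x^2-4)=1$ and $(1+wR_Y(w))^2=1+4w^2$. The fixed point equation \eqref{eq:fixed} can therefore be solved for $t=s^2$:
\begin{equation}\label{eq:t}
 t=\frac{\delta^2}{A}\quad\text{(semicircle)},\qquad
 t=\frac{\delta^2(A+2)}{4A}\quad\text{(arcsine)}.
\end{equation}
We show that the required degree is the degree of $t$ on $\Sigma_z$, and then count poles.

\subsection{The Cauchy transform generates the function field}

\begin{proposition}\label{prop:generate}
We have $F=\C(z,t,G)$.
\end{proposition}

\begin{proof}
The right side is a subfield of $F$. By Lemma~\ref{lem:recover} and \eqref{eq:t} it contains $A$ and $\delta^2$. If it were proper, an automorphism of $F$ would fix $z$ and $A$ and send $\delta$ to $-\delta$. For generic $z$ it would carry a pole of $A$ over a critical value $\gamma$ to a pole over $-\gamma$. By Lemmas~\ref{lem:critical} and~\ref{lem:poles} there is no such pole.
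\end{proof}

\subsection{Puiseux expansions at $\delta=0$}
Since $m$ is odd, $\Phi(x)=(-1/x)^m(1+O(1/x))$ at infinity. Hence there is a unique Laurent series $\Lambda(\rho)=-1/\rho+O(1)$ with $\Phi(\Lambda(\rho))=\rho^m$. Its coefficients are polynomials in $z$. For small $\delta=\rho^m$ the roots of $q$ are
\[
 \lambda_0=z+O(\delta)\qquad\text{and}\qquad\Lambda(\zeta\rho),\quad\zeta^m=1.
\]
For large $x$ the function $u$ has the principal branch $G_X$ and a second branch $\widetilde G_X$. A point of $\Sigma$ with small $\delta$ is thus described by $\rho$, by a point $p_0\in\cC$ over $\lambda_0$, and by the set $S$ of those $\zeta$ for which the second branch is chosen. It has $m$ descriptions, one for each choice of $\rho$. For fixed $S$ we use $(p_0,\rho)$ as coordinates, with
\begin{equation}\label{eq:z}
 z=\lambda_0+\rho^mh(\lambda_0).
\end{equation}
Below, $O(\rho^j)$ denotes $\rho^j$ times a holomorphic function of these coordinates.

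\begin{proposition}\label{prop:puiseux}
Near $\rho=0$, and where $x(p_0)$ and $u(p_0)$ are finite, the following hold.
\begin{enumerate}[(i)]
\item If $S=\emptyset$, then $A=\delta H_0(p_0)+O(\delta^2)$, where $H_0\not\equiv0$ is the continuation to $\cC$ of $\int h(y)(x-y)^{-1}d\mu(y)$.
\item In the semicircular case, if $S$ is unbalanced, then
\[
 A=\frac1{m\rho^2}\sum_{\zeta\in S}\zeta^{-2}+O(\rho^{-1}),
\]
and the sum is not zero.
\item In all other cases $A=-2|S|/m+O(\rho)$.
\end{enumerate}
\end{proposition}

\begin{proof}
On the principal branch $\theta$ is holomorphic at infinity. For $S=\emptyset$ the contribution of the large roots to \eqref{eq:partial} is invariant under $\rho\mapsto\zeta\rho$. Also $\theta(p_0)=-\delta h(\lambda_0)u(p_0)/q'(\lambda_0)$. So $A$ is holomorphic in $(p_0,\delta)$. It equals $\delta H$ when $p_0$ is on the principal branch, and (i) follows by continuation. Note that $H_0$ differs from $hu$ by a polynomial in $x$, so it is meromorphic on $\cC$.

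For general $S$ we must add $\sum_{\zeta\in S}\Theta(\zeta\rho)$, where
\[
 \Theta(\rho)=-\frac{\rho\Lambda'(\rho)}{m}\,(\widetilde G_X-G_X)(\Lambda(\rho)).
\]
The difference $\widetilde G_X-G_X$ is $x-2/x+O(x^{-3})$ for the semicircle law and $-2/x+O(x^{-3})$ for the arcsine law. The constant term of $\Theta$ is the residue of $-(\widetilde G_X-G_X)\,dx/m$ at infinity, which is $-2/m$ in both cases. For the arcsine law there is no polar part. For the semicircle law the polar part is $\rho^{-2}/m$ plus a multiple of $\rho^{-1}$. As $m$ is odd, $\sum_S\zeta^{-2}$ and $\sum_S\zeta^{-1}$ are Galois conjugates of $\sum_S\zeta$. Each of them vanishes exactly when $S$ is balanced.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:exact}}
Fix a generic $z$. As $\delta\to\infty$, all roots tend to zeros of $h$. There $\Phi/\Phi'$ has a simple zero, while $u$ has at worst an inverse square root singularity. Hence $A=-1$ at all points over $\delta=\infty$, and by \eqref{eq:t} these points contribute $2\cdot2^n$ poles of $t$.

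By Proposition~\ref{prop:puiseux}, $A$ has exactly two zeros over $\delta=0$, both simple, and $t$ vanishes at all points over $\delta=0$. Over $\C\setminus\{0\}$ the poles of $t$ are the zeros of $A$, with the same multiplicities. Therefore
\[
 \deg t=2^{n+1}+\deg A-2.
\]
By Lemma~\ref{lem:poles} the critical values contribute $r2^{n-2}$ to $\deg A$.

In the semicircular case $u$ is finite over $B$, so all other poles lie over $\delta=0$. There $2(2^m-V_m)$ branches have a pole of order $2/m$ in $\delta$. Thus
\[
 \deg A=r2^{n-2}+4(2^m-V_m)/m.
\]
In the arcsine case there are no poles over $\delta=0$. Over each of the $2-r_0$ finite values $\Phi(\pm2)$ exactly one root lies in $B$, and it is simple. So all $2^n$ branches have a pole of order $1/2$ there, and
\[
 \deg A=r2^{n-2}+(2-r_0)2^{n-1}.
\]
In both cases $\deg t=N$. By Proposition~\ref{prop:generate} this is the degree of $G$ over $\C(z,t)$, and Lemma~\ref{lem:special} applies.\qed

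\section{The Galois group}\label{sec:galois}

Let $X$ and $Y$ be semicircular and assume (E). Outside an algebraic curve $\Delta\subset\C^2$ containing $\{t=0\}$, the map $(z,t)$ makes $\Sigma$ an unramified covering with $N$ sheets. Its monodromy group $\Gamma$ is transitive by Lemma~\ref{lem:connected}. By Proposition~\ref{prop:generate} it is the Galois group of $G$ over $\C(z,t)$. We prove that $\Gamma=\Sym_N$ in three propositions.

We count as nongeneric also the values of $z$ at which other components of $\Delta$ meet $\{t=0\}$. For generic $z$ and small $t$, the points of a fibre lie near the zeros of $t=\delta^2/A$ on $\Sigma_z$. There are $r2^{n-2}$ simple zeros over the critical values, which we call \emph{critical zeros}. The other zeros lie over $\delta=0$ and have labels $(p_0,S)$, where rotated sets $S$ label the same zero. Proposition~\ref{prop:puiseux} gives
\begin{equation}\label{eq:orders}
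 t=\rho^{e(S)}\cdot(\text{nonvanishing function}),\qquad
 e(S)=\begin{cases}
 m,&S=\emptyset,\\
 2m,&S\neq\emptyset\text{ balanced},\\
 2m+2,&S\text{ unbalanced},
 \end{cases}
\end{equation}
provided that $H_0(p_0)\neq0$ in the first case. Each label accounts for $e(S)/m$ points of the fibre, in agreement with
\begin{equation}\label{eq:count}
 N=r2^{n-2}+\frac2m\sum_Se(S).
\end{equation}
We denote the two points with $S=\emptyset$ by $a_1(z,t)$ and $a_2(z,t)$.

\subsection{A transposition at the spectral edge}

\begin{proposition}\label{prop:transposition}
For generic $z$ near $2$ and all sufficiently small $t\neq0$, a loop in the $z$-plane with $t$ fixed induces the transposition of $a_1$ and $a_2$.
\end{proposition}

\begin{proof}
By (E) and Lemma~\ref{lem:critical}, at $z=2$ the critical points are simple and have distinct values. These values differ from $\Phi(-2)$ and from $\Phi(2)=0$. So \eqref{eq:collision} remains valid, holomorphically in $z$, near $z=2$. By the implicit function theorem the critical zeros give $r2^{n-2}$ points of the fibre which are holomorphic in $(z,t)$ near $(2,0)$.

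Now fix $S$ and choose a coordinate $v$ on $\cC$ with $\lambda_0=2+v^2$. At $v=0$ we have $H_0=\int h(y)(2-y)^{-1}d\mu(y)>0$, so \eqref{eq:orders} holds near $(v,\rho)=(0,0)$. Absorb a root of the nonvanishing factor into $\rho$. By \eqref{eq:z} and $h(2)\neq0$ we obtain
\[
 t=\rho^{e(S)},\qquad z-2=v^2+\rho^mJ_S(v,\rho),\qquad J_S(0,0)\neq0,
\]
with $J_S$ holomorphic. Fix a small $t\neq0$. For each choice of $\rho$ the map $v\mapsto z$ is a double covering of a disc around $2$ whose radius does not depend on $t$. It has one branch point, whose distance from $2$ is of exact order $|t|^{m/e(S)}$.

By \eqref{eq:count} we have found all $N$ sheets over this disc. Exactly one of the double coverings has $S=\emptyset$, and its branch point is at distance $O(|t|)$ from $2$. All other branch points are at distance at least a constant times $|t|^{1/2}$. The circle $|z-2|=|t|^{3/4}$, joined to the base point inside the disc, is the required loop.
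\end{proof}

\subsection{Joining the zeros for large $z$}
For large $z$ let $p_0^+$ and $p_0^-$ be the points over $z$ on the principal and on the second branch. The \emph{level} of a point of $\Sigma_z$ with small $\delta$ is the number of roots at which the second branch is chosen. Thus $(p_0^+,S)$ has level $|S|$, and $(p_0^-,S)$ has level $|S|+1$.

One critical point satisfies $c\sim nz/m$. We call its value, which tends to zero, the \emph{small} critical value. The critical zeros over it have levels between $1$ and $m$, because the two colliding roots carry different branches. For $1\leq j\leq m$ let $\cZ_j$ consist of the following zeros of level $j$: those with $S$ empty or unbalanced, and the critical zeros over the small critical value.

\begin{proposition}\label{prop:join}
For large generic $z$ each set $\cZ_j$ lies in one connected component of $\{P\in\Sigma_z:|t(P)|<1\}$.
\end{proposition}

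\begin{proof}
Put $\varepsilon=1/z$ and rescale by $x=z\xi$, $u=z\hat u$, $\delta=\varepsilon^m\omega$ and $A=z^2\hat A$. The equations become
\begin{gather*}
 \omega=\hat\Phi(\xi)=\frac{1-\xi}{\varepsilon^nh(\xi/\varepsilon)},\qquad
 \hat u^2-\xi\hat u+\varepsilon^2=0,\\
 \hat A=-\varepsilon^2-\sum_i\hat u_i\frac{\hat\Phi(\xi_i)}{\hat\Phi'(\xi_i)},\qquad
 t=\varepsilon^{2n}\,\frac{\omega^2}{\hat A}.
\end{gather*}
For bounded $\omega$ and small $\varepsilon$ the roots $\xi_i$ stay away from zero. Hence these data extend holomorphically to $\varepsilon=0$. There $\hat\Phi=(1-\xi)/\xi^n$, and the two branches of $\hat u$ are $0$ and $\xi$.

The monodromy group of $(1-\xi)/\xi^n$ is transitive. It contains an $(n-1)$-cycle, from $\omega=0$, and a transposition, from the critical point $n/m$. So it is $\Sym_n$. At $\varepsilon=0$ the part of level $j$ parametrizes the sets of $j$ roots, and is therefore connected.

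We check that $\omega^2/\hat A$ is holomorphic near each point of $\cZ_j$, jointly in a local parameter and in $\varepsilon$, including $\varepsilon=0$.
\begin{enumerate}[(i)]
\item At a critical zero the pole \eqref{eq:collision} of $\hat A$ persists at $\varepsilon=0$, since the two values $0$ and $n/m$ of $\hat u$ differ.
\item If $S$ is unbalanced and $\omega=\hat\rho^m$, then $\hat\rho^2\hat A$ is holomorphic in $(\hat\rho,\varepsilon)$. Its value at the origin is $\frac1m\sum_S\zeta^{-2}\neq0$.
\item At $(p_0^-,\emptyset)$ the function $\hat A$ is holomorphic in $(\omega,\varepsilon)$ and vanishes for $\omega=0$. At $\varepsilon=0$ we have $\xi_0=1-\omega+O(\omega^2)$ and
$\hat A=\xi_0^2(\xi_0-1)/(m\xi_0-n)=\omega+O(\omega^2)$.
So $\hat A/\omega$ is holomorphic and does not vanish.
\end{enumerate}
Thus $\omega^2/\hat A$ is bounded on discs of fixed size around these points, uniformly for small $\varepsilon$. The same computations show that $\hat A$ is not identically zero on the part of level $j$ at $\varepsilon=0$. Join the discs there by finitely many compact paths which avoid the zeros of $\hat A$ and the points over $0$, $\infty$ and the critical value. These paths persist for small $\varepsilon$, and $\omega^2/\hat A$ stays uniformly bounded on them. So $t=O(\varepsilon^{2n})$ on a connected set containing $\cZ_j$.
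\end{proof}

\subsection{Proofs of Theorem~\ref{thm:galois} and Corollary~\ref{cor:main}}

\begin{proposition}\label{prop:full}
We have $\Gamma=\Sym_N$.
\end{proposition}

\begin{proof}
Call two points of a fibre \emph{equivalent} if they are equal or their transposition belongs to $\Gamma$. This is an equivalence relation, and it is preserved by continuation. By transitivity all classes have the same size. It suffices to find a class with more than $N/2$ elements.

By Proposition~\ref{prop:transposition} and continuation in $z$, the points $a_1$ and $a_2$ are equivalent for all generic $z$ and small $t$. Call a zero of $t$ on $\Sigma_z$ \emph{marked} if the points $P$ in a small punctured disc around it are equivalent to $a_1(z,t(P))$. Either all or none of these points have this property. Being marked is preserved when $z$ moves through generic values. This has two consequences.
\begin{enumerate}[(a)]
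\item Whether $(p_0,S)$ is marked depends only on $S$. Indeed, a loop in $z$ exchanges the two points $p_0$ and leaves the series $\Lambda$ unchanged.
\item If for one large $z$ all critical zeros over the small critical value are marked, then all critical zeros are marked. Indeed, loops in $z$ permute the solutions of $\nu(c)=z$ transitively.
\end{enumerate}

Fix a large generic $z$. One of $a_1,a_2$ is the principal solution, which is holomorphic on the whole disc $|t|<1$. On $\{P\in\Sigma_z:|t(P)|<1\}$, with finitely many points removed, the property that $P$ is equivalent to the principal solution at $t(P)$ is locally constant. By Proposition~\ref{prop:join}, if one zero in $\cZ_j$ is marked, then all are.

The zero $(p_0^-,\emptyset)\in\cZ_1$ is marked. For $1\leq j<m$, a set $S$ of $j$ consecutive $m$th roots of unity is unbalanced, and
\[
 (p_0^+,S)\in\cZ_j,\qquad(p_0^-,S)\in\cZ_{j+1}.
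\]
By (a) and induction all zeros in $\cZ_1,\dots,\cZ_m$ are marked. By (a) and (b), so are all critical zeros and all zeros with $S$ empty or unbalanced.

By \eqref{eq:orders} the remaining zeros account for $4(V_m-1)$ points of the fibre. Two sets which differ only in the element $1$ cannot both be balanced, so $V_m\leq2^{m-1}$. Hence $4(V_m-1)\leq2^n-4<N/2$, and the class of $a_1$ has more than $N/2$ elements.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:galois}]
By Proposition~\ref{prop:full} the group $\Gamma_0$ of Lemma~\ref{lem:special} is normal in $\Sym_N$. It contains a transposition, because the loop in Proposition~\ref{prop:transposition} keeps $t$ fixed. Therefore $\Gamma_0=\Sym_N$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
For a tower of extensions as in (i), every composition factor of the Galois group of its normal closure is cyclic or a subquotient of $\Sym_{N-1}$. Since $N\geq11$, the alternating group of degree $N$ is simple, not cyclic, and of order greater than $(N-1)!$. This proves (i).

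Let $G_1,\dots,G_N$ be the branches of $G_{T_s}$. The map $(c_i)\mapsto\sum c_iG_i$ on $\C^N$ is $\Sym_N$-equivariant. It is nonzero, and hence injective, on the irreducible subspace $\sum c_i=0$. So the $N(N-1)$ differences $G_i-G_j$ with $i\neq j$ are distinct and span a space of dimension $N-1$. They form one Galois orbit. By Stieltjes inversion the density is locally one of them divided by $2\pi\sqrt{-1}$, which proves (ii).

All branches satisfy any differential equation as in (iii), so their differences solve its homogeneous part. Its order is therefore at least $N-1$. Finally, a recurrence for the moments with coefficients of degree at most $j$ gives such an equation of order at most $j$.
\end{proof}

\section{Examples}\label{sec:examples}

In this section $X$ and $Y$ are semicircular.

\subsection{Example: Polynomials satisfying (E)}
For $f(x)=x^d$ the only critical point of $(2-x)/x^n$ is $2n/m$. Its value is negative, while the value at $-2$ is positive. Thus (E) holds.

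Now let $f$ be arbitrary and $b>0$. With $z=2b$ we have $(2-x)/h(bx)=b^{-1}\Phi_z(bx)$. By Lemma~\ref{lem:critical}, for generic $b$ condition (E) can fail for $f(bx)$ only if a critical value of $\Phi_z$ equals $\Phi_z(-z)$. This means that
\[
 -\frac1{h'(c)}=\frac{2\nu(c)}{h(-\nu(c))}\qquad\text{for some $c$ with }\nu(c)=z.
\]
The two sides are rational in $c$ and have opposite signs for large positive $c$. So there are finitely many solutions, and (E) holds for all but finitely many dilates.

\subsection{Example: Vanishing at both edges}
Some assumption on $f$ is necessary in Theorem~\ref{thm:galois}. If $f(2)=f(-2)=0$ and $h$ is monic, then
\[
 \Bigl(\delta\prod_i\bigl(2u(p_i)-\lambda_i\bigr)\Bigr)^2
 =\delta^2\prod_i(\lambda_i^2-4)=q(2)q(-2)=z^2-4.
\]
By Proposition~\ref{prop:generate} the field $\C(z,t,G)$ contains $\sqrt{z^2-4}$. For generic $s$ the degree is still given by \eqref{eq:N}, but the Galois group is imprimitive.

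\subsection{Example: An exceptional scale}
Let $f(x)=x+i$, so that $h=x^2+1$, $r=2$ and $N=12$. Along the principal solution put $u_j=G_X(\lambda_j)$, $y=u_1+u_2$ and $v=-u_1u_2$. Both $y$ and $v$ tend to zero as $z\to\infty$. Using $\lambda_j=u_j+1/u_j$, Vieta's formulas and \eqref{eq:partial} give
\[
 \delta=\frac{v}{y(1-v)},\qquad G=\frac{y(1-v)}{1+v},\qquad
 zG=1+v+\frac{v+y^2}{1+v},\qquad A=\frac{v(2+v+y^2)}{1+v}.
\]
For $t=1/2$ the equation $\delta^2=tA$ factors as
\[
 \bigl(y^2(1-v)+2\bigr)\bigl(y^2(1-v)-v(1+v)\bigr)=0.
\]
The first factor does not vanish for large $z$. From the second we obtain
\[
 G^2=\frac{v(1-v)}{1+v},\qquad
 zG=\frac{1+3v-v^2-v^3}{1-v^2},\qquad
 z^2=\frac{(1+3v-v^2-v^3)^2}{v(1+v)(1-v)^3}.
\]
Thus $G\in\C(z,v)$, and $v$ has degree at most $6$ over $\C(z)$. Consequently
\[
 D\Bigl(X+\tfrac1{\sqrt2}(X+i)Y(X-i)\Bigr)\leq6,
\]
and Theorem~\ref{thm:exact}\,(i) does not extend to all $s\neq0$.

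\end{document}
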